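\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\Q{\mathcal{Q}}
\def\D{\mathcal{D}}
\def\HH{\mathcal{H}}
\def\E{\mathrm{E}}
\def\dist{\mathrm{dist}}
\def\area{\mathrm{area}}
\def\pnc{\pi_\mathrm{nc}}
\def\pg{\pi_\mathrm{g}}
\def\psb{\pi_\mathrm{sb}}
\def\Topt{\overline T_\mathrm{opt}}

\begin{document}
\title{A logarithmic threshold for greedy routing of multiple vehicles with no communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $m$ agents must visit target points generated in a convex planar region by a Poisson process of rate $\lambda$. Arsie and Frazzoli proposed a policy without communication, in which every agent pursues its nearest target. They analyzed it as $\lambda\to0$ and left other rates open; their simulations suggested that it is also efficient in heavy load. We prove that, as soon as $\lambda\ge C\log m$, its system time is at least $c\lambda$, with constants independent of $m$, whatever the agents do when idle. Up to a constant, the whole team is then no better than one vehicle, and it loses a factor $m^2$ in heavy load. An optimal team, by contrast, keeps a system time of order $m^{-1/2}$ until $\lambda$ is of order $m^{3/2}$. The logarithmic threshold is sharp for the gated form of the policy: with optimal reference points, its system time is asymptotically optimal for $\lambda\le c\log m$ and of order $\lambda$ for $\lambda\ge C\log m$. For the ungated form we prove efficiency up to time $\exp(c\log^2m)$, a horizon which is also sharp. Finally, agents that sense each other's positions remain asymptotically optimal for $\lambda\le cm^{1/3}$. Thus two policies that are equivalent in the light-load limit differ exponentially in the load they can carry efficiently.
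\end{abstract}

\section{Introduction}
Large teams of mobile robots are attractive for surveillance, monitoring and delivery because more vehicles should mean shorter waits. It is therefore important to know whether a coordination rule keeps its guarantees when the team and its workload grow.

A standard setting for this question is dynamic vehicle routing \cite{BvR91,BvR93,survey}. Targets appear at random in a planar region at rate $\lambda$, and $m$ agents must visit them so as to minimize the expected wait, or \emph{system time}. An optimal team has a system time of order $m^{-1/2}$ in light load and of order $\lambda/m^2$ in heavy load. The two regimes meet when $\lambda$ is of order $m^{3/2}$.

Arsie and Frazzoli \cite{AF} asked how much information the agents need to exchange; see also the journal version with Savla \cite{ASF}. In their \emph{no-communication} policy, each agent heads for the nearest outstanding target, and returns to a reference point when there is none. In their \emph{sensor-based} policy, an agent only pursues targets to which it is the closest agent. Their main conclusion is that the two policies have the same, locally optimal, performance as $\lambda\to0$. They left the analysis at other rates open. In their simulations the no-communication policy deteriorates at intermediate rates, which they attribute to agents pursuing the same target, but it appears to recover in heavy load.

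Little is known rigorously about such greedy rules outside light load. Pavone, Frazzoli and Bullo \cite{PFB} point out that even the stability of the nearest-neighbor policy in the plane is unknown. Stability has been proved for one server on a circle \cite{RS}, and for one \emph{gated} greedy server, which handles targets in batches, in a convex region \cite{AL}. The work closest to ours is a simulation study by Stacey and Kroese \cite{SK}, who found that several greedy servers on a torus coalesce, and identified this as a source of inefficiency.

In this paper we show that the no-communication policy has a threshold far inside the light-load regime. For every $\lambda\ge C\log m$ its system time is at least $c\lambda$, however large the team (Theorem \ref{thm:collapse}). This holds for the policy of \cite{AF}, for its gated form, and for any way of learning reference points or repositioning idle agents. In the other direction, fix the reference points at an optimal configuration. The system time of the gated policy then satisfies
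\begin{equation}\label{eq:main}
\overline T_\mathrm{g}=
\begin{cases}
(1+O(m^{-1/6}))\,\Topt=\Theta(m^{-1/2}), & \lambda\le c\log m,\\
\Theta(\lambda), & \lambda\ge C\log m,
\end{cases}
\end{equation}
for all large $m$. The ungated policy obeys the first bound up to time $\exp(c\log^2m)$, and the sensor-based policy obeys it at all times for $\lambda\le cm^{1/3}$ (Theorem \ref{thm:efficiency}).

The threshold comes from two competing rare events. A sequence of only $O(\log(m\lambda))$ well-timed targets gathers all the agents into a tiny herd, and such a sequence has probability $\exp(-O(\lambda\log(m\lambda)))$. The herd then moves like one vehicle. It does not disperse until it clears its backlog, which takes time at least $\exp(c\lambda^2)$. Once $\lambda$ is a large multiple of $\log m$, the duration of these episodes outweighs their rarity.

Section \ref{sec:setup} formulates the problem and Section \ref{sec:policies} describes the policies. Sections \ref{sec:above} and \ref{sec:below} treat the two sides of the threshold. Section \ref{sec:conclusions} discusses what remains open.

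\section{Problem Formulation}\label{sec:setup}
Let $\Q\subset\mathbb{R}^2$ be compact and convex, with non-empty interior. Targets are generated by a Poisson process of rate $\lambda$, at independent locations whose density $\varphi$ is supported on $\Q$ and satisfies $0<\varphi_{\min}\le\varphi\le\varphi_{\max}<\infty$ there. We also write $\varphi(\cdot)$ for the corresponding measure. There are $m\ge2$ agents, with positions $p(t)=(p_1(t),\dots,p_m(t))\in\Q^m$. Units are chosen so that their maximum speed and the diameter of $\Q$ are both $1$. As in \cite{AF}, servicing a target requires no time on site.

Let $\D(t)$ be the set of outstanding targets, with $\D(0)=\emptyset$, and let $n(t)$ be its cardinality. In accordance with Little's formula \cite{Little}, the system time of a policy $\pi$ up to time $t$, and in the long run, are
$$T_\pi(t)=\frac1{\lambda t}\int_0^t\E[n(u)]\,du,\qquad \overline T_\pi=\limsup_{t\to\infty}T_\pi(t).$$
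These definitions do not presuppose stability. Let $\Topt$ be the infimum of $\overline T_\pi$ over all initial positions and all causal policies, including centralized ones.

The \emph{covering radius} and the \emph{multi-median function} of a configuration $p$ are
$$g(p)=\max_{q\in\Q}\min_i\|q-p_i\|,\qquad \HH_m(p)=\int_\Q\min_i\|q-p_i\|\,\varphi(q)\,dq .$$
The letters $c,C$ denote positive constants that depend only on $\Q$ and $\varphi$, and may change from line to line. Comparing areas shows that $g(p)\ge\HH_m(p)\ge cm^{-1/2}$. A new target waits at least its distance to the nearest agent, which gives the classical bound \cite{BvR93}
\begin{equation}\label{eq:lower}
\Topt\ge\min_p\HH_m(p)\ge cm^{-1/2}\qquad\text{for every }\lambda>0.
\end{equation}

We will use one more geometric fact. For $z\in\Q$ and $0<r\le1$, the intersection of $\Q$ with the disc $B(z,r)$ contains a copy of $\Q$ scaled by $r$, and so has area at least $r^2\area(\Q)$. A strip of half-width $\beta r$ meets the disc in area at most $4\beta r^2$. Setting $\beta=\area(\Q)/8$, we get, for every line $L$,
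\begin{equation}\label{eq:sector}
\varphi\big(\{q\in B(z,r):\dist(q,L)\ge\beta r\}\big)\ge cr^2 .
\end{equation}

\section{Control policy description}\label{sec:policies}
To \emph{pursue} a target is to move straight towards it at unit speed.

\subsection{Policies requiring no communication}
In the first two policies, each agent pursues the nearest \emph{active} target, with ties broken by order of generation. An active target is serviced when an agent reaches it.
\begin{enumerate}
\item Under $\pnc$, the policy of \cite{AF}, all outstanding targets are active.
\item Under the gated policy $\pg$, a multi-agent form of the rule in \cite{AL}, targets are activated in batches. Whenever there are outstanding targets and none is active, a batch opens and all of them become active.
\end{enumerate}
When $\D=\emptyset$ the agents follow an \emph{idle rule}, which may be any causal rule that keeps them in $\Q$. In \cite{AF}, each agent moves towards the median of the targets it has serviced. Under the \emph{homing rule}, agent $i$ moves at unit speed to a fixed reference point $p_i^*\in\Q$ and waits there. This models a team that has finished learning.

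\subsection{A sensor-based policy}
Under $\psb$, the second policy of \cite{AF}, each agent pursues the nearest target in its Voronoi region with respect to the current positions $p(t)$. If there is none, it moves at unit speed to its reference point, which we take to be fixed. Ties are resolved so that a target has at most one pursuer: a target on a common boundary stays with the agent already pursuing it, and is credited to that agent when reached.

A pursued target remains in its pursuer's Voronoi region, because no other agent can approach it faster. The pursuer gives it up only for a nearer target. Hence
\begin{equation}\label{eq:sb}
\begin{gathered}
\text{under $\psb$, an agent pursuing a target at distance $\rho$}\\
\text{services some target within time $\rho$.}
\end{gathered}
\end{equation}

\subsection{Bounds valid at all loads}
The following lemma is the usual packing bound for nearest-neighbor tours (cf.\ \cite{Tassiulas}), applied to several agents.

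\begin{lemma}\label{lem:clear}
Under $\pnc$ or $\pg$, if $k$ targets are active and no others become active in the meantime, all $k$ are serviced within time $7\sqrt k$.
\end{lemma}
\begin{proof}
List the targets as $x_1,\dots,x_k$ in order of service, and let $\ell_i=\min_{j>i}\|x_i-x_j\|$ for $i<k$. The first service occurs within time $1$. When $x_i$ is serviced an agent is at $x_i$, so the next service follows within time $\ell_i$. The points with $\ell_i>r$ are more than $r$ apart, so for $r\le1$ there are at most $9/r^2$ of them. Thus $\sum_i\ell_i\le\int_0^1\min(k,9/r^2)\,dr\le6\sqrt k$.
\end{proof}

Consider a batch of size $X$ under $\pg$. Let $Z$ be the number of arrivals in the $7\sqrt X$ time units after it opens; given the past, $Z$ is Poisson with mean $7\lambda\sqrt X$. The next batch has size $X'\le1+Z$, and the integral $W$ of $n$ while the batch is active is at most $7\sqrt X(X+Z)$. Therefore, conditionally on the past,
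\begin{equation}\label{eq:batch}
\E[X'^2]\le MX/2,\qquad \E[W]\le C(X^{3/2}+\lambda X),\qquad M=C(1+\lambda)^2\ge2.
\end{equation}

\begin{proposition}\label{prop:upper}
For every idle rule and all $t$, $T_\mathrm{g}(t)\le C(1+\lambda)$. Moreover, $\Topt\le C(m^{-1/2}+\lambda/m^2)$.
\end{proposition}
\begin{proof}
Sum over the batches opened by time $t$. We have $\E[\sum X_i]\le\lambda t$. The first batch has size $1$, so \eqref{eq:batch} gives $\E[\sum X_i^2]\le M\lambda t$. By the Cauchy--Schwarz inequality, $\E[\sum X_i^{3/2}]\le\sqrt M\lambda t$. The first claim now follows from the bound on $W$.

This argument applies, with an absolute constant, to one agent in any convex set of diameter at most $1$. Cut $\Q$ by a square grid into at most $m$ cells of diameter at most $\ell=Cm^{-1/2}$, each with arrival rate $\lambda'\le C\lambda/m$. Assign one agent to each cell. By scaling, its system time is at most $C\ell(1+\lambda'\ell)$.
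\end{proof}

\section{Performance analysis above the threshold}\label{sec:above}
In this section the policy is $\pnc$ or $\pg$, and the idle rule is arbitrary. We assume that $\lambda\ge\log m$ and that $\lambda$ exceeds a sufficiently large constant.

\subsection{Overview of the system behavior}
Let $d(t)=\max_{i,j}\|p_i(t)-p_j(t)\|$, and set $\delta=\lambda^{-130}$. We make no attempt to optimize exponents of this kind.

\begin{definition}[Herd state]
The system is in a \emph{herd state} if $d\le\delta$ and exactly one target is outstanding, at distance at least $1/8$ from every agent.
\end{definition}

The argument has four steps.
\begin{enumerate}
\item Pursuit of a common target shrinks the perimeter of the team.
\item The space vacated allows longer pursuits, and therefore grows geometrically. Logarithmically many targets suffice to produce a herd state.
\item A herd keeps contracting, so quickly that it is unlikely ever to be split between two targets. It also needs an exponentially long time to clear its backlog.
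\item A small backlog can be cleared, and a herd formed, with a probability much larger than the inverse of the herd's lifetime. Small backlogs are therefore rare.
\end{enumerate}

\subsection{Pursuit of a common target}
\begin{lemma}\label{lem:pair}
Let two agents at distance $\Delta$ pursue the same point $q\in\Q$, and let $A$ be the area of the triangle they form with $q$. Then
$$\frac{d}{dt}\Delta^2\le-8A^2.$$
If $q$ is initially at distance at least $w$ from a line through both agents, then pursuit for time $w/2$ multiplies $\Delta^2$ by at most $1-w^3/16$.
\end{lemma}
\begin{proof}
Let $r,r'\le1$ be the distances to $q$, and let $\alpha$ be the angle at $q$, which is constant. Since $\Delta^2=r^2+r'^2-2rr'\cos\alpha$,
$$\frac{d}{dt}\Delta^2=-2(r+r')(1-\cos\alpha)\le-(r+r')\sin^2\alpha\le-2(rr'\sin\alpha)^2=-8A^2 .$$
In the second claim, $A(0)\ge\Delta(0)w/2$ and $r(0),r'(0)\ge w$. Up to time $w/2$ the distances $r,r'$ are at most halved, so $A\ge\Delta(0)w/8$. Integrating gives the result.
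\end{proof}

Let $U$ be the perimeter of the convex hull of the agents, with a segment counted twice, and let $U_\Q\in[2,\pi]$ be the perimeter of $\Q$. By Cauchy's formula, $2d\le U\le\pi d$, and $U$ is $2\pi$-Lipschitz in time. Since $\Q$ lies within distance $g$ of the hull, we also have $U_\Q\le U+2\pi g$. Hence
\begin{equation}\label{eq:gap}
g\ge c\max\{m^{-1/2},\,U_\Q-U\}.
\end{equation}
It is known that contractions do not increase this perimeter \cite{Alexander}. We need a rate of decrease.

\begin{lemma}\label{lem:perimeter}
While all agents pursue the same point $q\in\Q$, we have $U\dot U\le-4A^2$ at almost all times, where $A$ is the largest area of a triangle formed by $q$ and two agents.
\end{lemma}
\begin{proof}
Fix a time at which $U$ is positive and differentiable, and choose one agent at each vertex of the hull. The closed polygon through these agents has length $U$ at this time, and at most $U$ at nearby times. The two lengths thus have the same derivative. Let $\Delta_i$ be the side lengths, and $A_i$ the areas of the triangles that the sides form with $q$. By Lemma \ref{lem:pair} and the Cauchy--Schwarz inequality,
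$$\dot U\le-4\sum_i\frac{A_i^2}{\Delta_i}\le-\frac4U\Big(\sum_iA_i\Big)^2.$$
These triangles cover the convex hull of $q$ and the agents, so $\sum_iA_i\ge A$.
\end{proof}

\subsection{Formation of a herd}
We first show that useful target locations always exist.

\begin{lemma}\label{lem:good}
There is a constant $a>0$ with the following property. For any configuration $p$, let $G(p)$ be the set of $q\in\Q$ that are at distance at least $g/2$ from all agents, and form with some two agents a triangle of area at least $aU$. Then $\varphi(G(p))\ge c/m$.
\end{lemma}
\begin{proof}
Let $z\in\Q$ attain the covering radius. All points of $B(z,g/2)$ satisfy the distance condition. Fix a triangle in $\Q$ of area $A_*>0$. Choose $g_*>0$ so that moving each vertex by at most $g_*$ leaves its area at least $A_*/2$.

If $g<g_*$, some three agents span an area of at least $A_*/2$. Any $q$ then spans an area of at least $A_*/6\ge A_*U/(6\pi)$ with two of them.

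If $g\ge g_*$, let $L$ be a line through two agents at distance $d$. Any $q$ with $\dist(q,L)\ge\beta g/2$ spans with them an area of at least $\beta g_*d/4\ge\beta g_*U/(4\pi)$.

In both cases, for $a$ small enough, \eqref{eq:sector} gives $\varphi(G(p))\ge cg^2\ge c/m$.
\end{proof}

\begin{proposition}[Formation]\label{prop:form}
From any state with $\D=\emptyset$, the system reaches a herd state within time $C\log(m\lambda)$ with probability at least $\exp(-C\lambda\log(m\lambda))$.
\end{proposition}
\begin{proof}
Let $\eta=\epsilon\delta m^{-1/2}$, where $\epsilon$ is a small constant. By \eqref{eq:gap}, we may assume that $\eta\le g/12$ for every configuration.

We prescribe the next targets $q_1,q_2,\dots$ and their arrival times $t_1,t_2,\dots$ as follows. We require $t_1<\eta$, and $q_k\in G(p(t_k))$ for each $k$. Put $v_1=t_1$, and let $v_{k+1}$ be the time at which $q_k$ would be serviced if nothing arrived after $t_k$. We require
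$$v_{k+1}-\eta<t_{k+1}<v_{k+1}.$$
The arrival of $q_{k+1}$ does not change the service time of $q_k$. Indeed, at $t_{k+1}$ the leading agent is within $\eta$ of $q_k$, whereas all agents are at least $6\eta$ from $q_{k+1}$. Consequently $q_k$ is the only outstanding target during $[v_k,t_{k+1})$, and all agents pursue it.

Write $U_k,g_k$ for the values of $U,g$ at $t_k$. We stop at the first $k$ with $U_k\le\delta$, and claim that until then
\begin{equation}\label{eq:step}
U_{k+1}\le(1-cg_k)U_k .
\end{equation}
We have $v_k-t_k\le\eta$. At $v_k$, therefore, all agents are at least $g_k/3$ from $q_k$, the perimeter is at most $U_k+2\pi\eta\le2U_k$, and two agents span with $q_k$ an area of at least $aU_k-\eta\ge aU_k/2$. The interval $[v_k,v_k+g_k/6]$ ends before $t_{k+1}$, and on it this area stays at least $aU_k/8$. By Lemma \ref{lem:perimeter}, $\dot U\le-a^2U_k/32$ on this interval, and $U$ does not increase afterwards until $t_{k+1}$. Hence
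$$U_{k+1}\le U_k+2\pi\eta-a^2g_kU_k/192.$$
Since $g_kU_k\ge c\delta m^{-1/2}$, this gives \eqref{eq:step} when $\epsilon$ is small.

As long as $U_k\ge U_\Q/2$, \eqref{eq:gap} and \eqref{eq:step} show that each step increases $U_\Q-U_k$ by at least $c\max\{m^{-1/2},U_\Q-U_k\}$. This phase thus lasts $O(\log m)$ steps. Afterwards $g_k\ge c$, and $O(\log\lambda)$ further steps bring $U_k$ below $\delta$.

At the last step $g_k\ge1/3$, because some point of $\Q$ is at least $1/2$ from agent $1$. If nothing arrives in $(t_k,v_k]$, then at $v_k$ we have $d\le\delta/2+2\eta\le\delta$, and the only target is at distance at least $1/6-\eta\ge1/8$ from all agents. This is a herd state.

Finally, each prescribed time window is known at the preceding arrival, and ends within two time units of it. Each step therefore has conditional probability at least $\lambda\eta e^{-2\lambda}c/m\ge e^{-C\lambda}$, where we used $m\le e^\lambda$. Multiplying over the steps proves the claim.
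\end{proof}

\subsection{Persistence of a herd}
We now restart the clock at a herd state. Let $x_1$ be the outstanding target, let $x_2,x_3,\dots$ be the later ones, and let $N(t)$ count those generated by time $t$, including $x_1$. Let $\sigma$ be the first time at which either $\D$ is empty or two agents pursue different targets.

By Lemma \ref{lem:pair}, no distance between agents increases on $[0,\sigma]$. An agent moving towards its nearest active target keeps it nearest, so $\sigma$, if finite, is an arrival time or a service time. Almost surely it is not both.

In this subsection, ``with high probability'' means with probability tending to $1$ as $\lambda\to\infty$, uniformly over herd states and $m\le e^\lambda$. For example, with high probability,
\begin{equation}\label{eq:count}
N(t)\le2\lambda t\qquad\text{for all }t\ge1.
\end{equation}

\begin{lemma}\label{lem:contract}
With high probability, $d(t)\le\lambda^{-1}N(t)^{-4}$ for all finite $t\le\sigma$.
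\end{lemma}
\begin{proof}
Fix $j\ge2$, and set $r=\lambda^{-2}$ and $w=\beta r$. At any time, let $L$ be a line through $p_1$ and $p_j$. Call a location \emph{transversal} if it lies in $B(p_1,r)$ at distance at least $w$ from $L$. By \eqref{eq:sector}, these locations have probability at least $c\lambda^{-4}$.

Since $d\le\delta<w/2$, no agent can reach a transversal target within time $w/2$. If the agents pursue it for this long, then by Lemma \ref{lem:pair} the distance $\|p_1-p_j\|$ is multiplied by at most $\exp(-c\lambda^{-6})$. We define trials that produce such contractions.

\emph{Policy $\pnc$.} Divide time into slots of length $r$. A slot is a trial if it begins before $\sigma$, with agent $1$ at distance at least $3r$ from its target. The trial succeeds if exactly one target arrives in the slot, and it does so in the first half, at a location that is transversal at that moment. Given the past, this has probability at least $(\lambda r/2)e^{-\lambda r}c\lambda^{-4}\ge c\lambda^{-5}$. On success agent $1$ switches to the new target. If the slot ends by time $\sigma$, so do all the others, and the contraction occurs.

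For $t\le\sigma$, arrivals and services cut $[0,t]$ into at most $2N(t)$ intervals. On each, the distance from agent $1$ to its target decreases at unit rate, so at most four slots begin with this distance below $3r$. On the event \eqref{eq:count}, at least $\lambda^2t-1-16\lambda t$ trials are thus completed by time $t$, for $1\le t\le\sigma$.

\emph{Policy $\pg$.} A batch other than the first is a trial if it opens no later than $\sigma$ and has at most $\lambda^3$ targets. It succeeds if, when it opens, exactly one of its targets lies in $B(p_1,r)$, and that target is transversal. The motion before the opening does not depend on the locations in the batch. Given the arrival times so far and the earlier batches, these locations are therefore independent with density $\varphi$. The conditional probability of success is at least $c\lambda^{-4}(1-C\lambda^{-4})^{\lambda^3}\ge c\lambda^{-4}$. Again, a success completed by time $\sigma$ produces the contraction.

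For $1\le t\le\sigma$, by Lemma \ref{lem:clear} and \eqref{eq:count}, batches larger than $\lambda^3$ occupy at most $7\lambda^{-3/2}N(t)\le t/2$ of $[0,t]$. Each other batch lasts at most $7\lambda^{3/2}$. Thus at least $t/(14\lambda^{3/2})-2$ trials are completed by time $t$.

\emph{Both policies.} On the event \eqref{eq:count}, at least $t\lambda^{-2}$ trials are completed by any time $t\in[\lambda^{30},\sigma]$. If the sequence of trials is finite, extend it by fictitious successes. Compare with a binomial variable and apply Chernoff's bound: the first $\lceil t\lambda^{-2}\rceil$ trials contain fewer than $t\lambda^{-8}$ successes with probability at most $\exp(-t\lambda^{-8})$. The sum of these probabilities over $j\le m\le e^\lambda$ and integers $t\ge\lambda^{30}$ tends to zero. Hence, with high probability,
$$d(t)\le2\delta\exp(-ct\lambda^{-14})\le2\delta e^{-\sqrt t}\qquad\text{for all integers }t\in[\lambda^{30},\sigma].$$

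It remains to compare with $N(t)$, for $t\le\sigma$. If $t\le2\lambda^{30}$, then $N(t)\le4\lambda^{31}$, and $d(t)\le\lambda^{-130}$ suffices. For larger $t$ we have $d(t)\le2\delta e^{-\sqrt{t-1}}\le\lambda^{-1}(2\lambda t)^{-4}$.
\end{proof}

\begin{lemma}\label{lem:nosplit}
With high probability, either $\sigma=\infty$ or $\D(\sigma)=\emptyset$.
\end{lemma}
\begin{proof}
Write $L(x,y)$ for the perpendicular bisector of $x$ and $y$. Suppose that two of the distinct points $z,x,y\in\Q$ are fixed and the third has density $\varphi$. Then
$$\Pr[\dist(z,L(x,y))\le\epsilon]\le C\epsilon,$$
because the random point must lie in a strip of width $2\epsilon$ or an annulus of width at most $4\epsilon$. Apply this to each triple of targets, conditioning on the two oldest. Since $\sum_kk^2k^{-4}<\infty$, with high probability
\begin{equation}\label{eq:generic}
\dist(x_i,L(x_j,x_k))>\lambda^{-1}\max(i,j,k)^{-4}\qquad\text{for all distinct }i,j,k.
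\end{equation}
If $x_k$, $k\ge2$, arrives no later than $\sigma$, let $z_k$ be the position of agent $1$ at that time, and $y_k$ the common target just before. Both are determined before the location $x_k$ is drawn. Hence, with high probability,
\begin{equation}\label{eq:generic2}
\dist(z_k,L(x_k,y_k))>\lambda^{-1}k^{-4}\qquad\text{for all such }k.
\end{equation}

Suppose that two agents pursue different targets at time $\sigma$. The bisector of these targets meets the segment between the two agents, so it passes within $d(\sigma)$ of every agent. By Lemma \ref{lem:contract}, this contradicts \eqref{eq:generic} if $\sigma$ is a service time, and \eqref{eq:generic2} if it is an arrival time.
\end{proof}

To show that the demand does not vanish, we use a standard first-moment count of short paths (cf.\ \cite{BJJ}). Call a time interval of length $s$ \emph{congested} if every path of length at most $3s$ misses more than $\lambda s/2$ of the targets generated in that interval.

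\begin{lemma}\label{lem:paths}
There is a constant $c_0\in(0,1]$ such that an interval of length $s\le c_0\lambda$ is congested with probability at least $1-Ce^{-\lambda s/20}$.
\end{lemma}
\begin{proof}
Put $\mu=\lambda s$. In polar coordinates, the probability that $k\ge1$ independent targets, in a given order, form a path of length at most $3s$ is at most
$$(2\pi\varphi_{\max})^{k-1}\int_{r_i\ge0,\ \sum r_i\le3s}\ \prod_{i=1}^{k-1}r_i\,dr_i=\frac{(18\pi\varphi_{\max}s^2)^{k-1}}{(2k-2)!}.$$
The expected number of ordered $k$-tuples of targets that leave out at most $\mu/2$ others is
$$\sum_{j\le\mu/2}e^{-\mu}\frac{\mu^{k+j}}{(k+j)!}\frac{(k+j)!}{j!}=\mu^k\Pr[\mathrm{Poisson}(\mu)\le\mu/2]\le\mu^ke^{-\mu/8}.$$
Summing over $k\ge0$, the probability that the interval is not congested is at most
$$e^{-\mu/8}\Big(1+\mu\cosh\sqrt{18\pi\varphi_{\max}s^2\mu}\Big).$$
For $s\le c_0\lambda$ and $c_0$ small, the square root is at most $\mu/16$.
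\end{proof}

Set $c_1=c_0/80$ and $S=\exp(c_1\lambda^2)$.

\begin{proposition}[Persistence]\label{prop:persist}
From a herd state, with high probability, all agents pursue a common target at every time in $[0,S]$, and $n(t)>c_1\lambda^2$ for all $t\in[\lambda,S]$.
\end{proposition}
\begin{proof}
Let $s_*$ be the power of two in $(c_0\lambda/2,c_0\lambda]$. Consider the intervals $[0,s]$ for $s=1/8,1/4,\dots,s_*$, and the intervals $[is_*,(i+1)s_*]$ for integers $1\le i\le S$. By Lemma \ref{lem:paths}, all of them are congested, except with probability at most $Ce^{-\lambda/160}+CSe^{-c_0\lambda^2/40}$, which tends to zero. Assume this, together with the conclusions of Lemmas \ref{lem:contract} and \ref{lem:nosplit}.

Let $1/8\le t\le\min(\sigma,S)$. One of our intervals $[u,u+s]$ satisfies $u+s\le t\le u+2s$, and we can take $s=s_*$ if $t\ge\lambda$. Two targets serviced consecutively, at times $v<v'$, are at most $v'-v+d(v)$ apart. At the $k$-th service $N\ge k$, so $d\le\lambda^{-1}k^{-4}$. The targets serviced during $[u,t]$ therefore lie on a path of length at most $2s+2/\lambda\le3s$. By congestion, $n(t)>\lambda s/2$.

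The initial target is not serviced before time $1/8$. Thus $\D$ is non-empty throughout $[0,\min(\sigma,S)]$, and Lemma \ref{lem:nosplit} gives $\sigma>S$. For $t\in[\lambda,S]$ we have obtained $n(t)>\lambda s_*/2>c_1\lambda^2$.
\end{proof}

\subsection{Loss of efficiency}
We can now prove the main result.

\begin{theorem}[Collapse]\label{thm:collapse}
There are constants $b,c,C_*>0$, depending only on $\Q$ and $\varphi$, such that the following holds for all $m\ge2$ and $\lambda\ge C_*\log m$. Under $\pi=\pnc$ or $\pi=\pg$, with any idle rule and any initial positions,
$$\frac1t\int_0^t\Pr[n(u)\le b\lambda^2]\,du\le e^{-c\lambda^2}\qquad\text{for all }t\ge e^{\lambda^2}.$$
In particular, $T_\pi(t)\ge b\lambda/2$ for these $t$, and
$$\overline T_\pi/\Topt\ge c\min\{\lambda\sqrt m,\;m^2\}.$$
\end{theorem}
\begin{proof}
Choose $b\le c_1$ with $14\sqrt b\le c_1/4$. Condition on the history up to a time $u$ at which $n(u)\le b\lambda^2$. With probability $\exp(-14\sqrt b\,\lambda^2)$, nothing arrives in the next $14\sqrt b\,\lambda$ time units. The demand is then cleared, by Lemma \ref{lem:clear}, applied twice in the gated case.

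Now apply Propositions \ref{prop:form} and \ref{prop:persist}. They show that $n>b\lambda^2$ throughout $[u+t_0,u+S]$, where $t_0=C\lambda$, with conditional probability at least
$$\tfrac12\exp\big(-c_1\lambda^2/4-C\lambda\log(m\lambda)\big)\ge S^{-1/2}.$$
The last inequality, and the standing assumptions on $\lambda$, hold when $C_*$ is large enough.

Let $F_u$ be the event that $n(u)\le b\lambda^2$ and that $n>b\lambda^2$ on $[u+t_0,u+S]$. We have shown that $\Pr[n(u)\le b\lambda^2]\le S^{1/2}\Pr[F_u]$. On the other hand, if $F_u$ and $F_{u'}$ both occur and $u<u'\le u+S$, then $u'<u+t_0$. So, on every sample path, the times $u$ at which $F_u$ occurs have measure at most $t_0$ in any interval of length $S$. For $t\ge S$, and hence for $t\ge e^{\lambda^2}$,
$$\frac1t\int_0^t\Pr[n(u)\le b\lambda^2]\,du\le2t_0S^{-1/2}\le e^{-c_1\lambda^2/3}.$$
The bound on $T_\pi(t)$ follows from its definition, and the bound on the ratio from Proposition \ref{prop:upper}.
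\end{proof}

\begin{remark}
The theorem allows idle agents to know $\varphi$ and to be repositioned by a central planner. The loss is caused by the pursuit rule, and no improvement in the learning of reference points can remove it.
\end{remark}

\section{Performance analysis below the threshold}\label{sec:below}
We now use the homing rule, with reference points that satisfy
\begin{equation}\label{eq:spread}
g(p^*)\le\gamma:=\kappa m^{-1/2}
\end{equation}
for a fixed $\kappa$. Constants may depend on $\kappa$, and $m$ is assumed to exceed a sufficiently large constant. The system is \emph{at rest} if $\D=\emptyset$ and $p=p^*$, and we assume that it starts at rest.

\begin{remark}\label{rem:medians}
Minimizers of $\HH_m$ satisfy \eqref{eq:spread} with $\kappa$ independent of $m$. This is known in quantization theory \cite{Gruber}, and has a short proof. By packing, more than half of the points have another point within distance $Cm^{-1/2}$. At least half have a Voronoi region of probability at most $2/m$. Deleting a point with both properties increases the mean distance by at most $Cm^{-3/2}$. Reinserting it where the covering radius $g$ is attained decreases the mean distance by at least $cg^3$. Optimality gives $g\le Cm^{-1/2}$.
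\end{remark}

\subsection{Excursions from rest}
Let $\theta=\kappa m^{-1/6}$ and $K=\lfloor\log_4(1/\theta)\rfloor$, so that $K$ is of order $\log m$. Start the system with at most $K+1$ outstanding targets and arbitrary positions, and integrate $n$ until the system is at rest or $t$ time units have passed. The \emph{recovery cost} $R_\pi(t)$ is the supremum of the expectation of this integral over all such initial states.

\begin{proposition}\label{prop:cycles}
There is a constant $c_2>0$ such that, for each of the three policies, $\lambda\le m^{1/3}$ and all $t$,
$$T_\pi(t)\le\HH_m(p^*)+Cm^{-2/3}+e^{-c_2\log^2m}R_\pi(t).$$
\end{proposition}
\begin{proof}
The three policies share the following property: if $\D\neq\emptyset$ and every outstanding target is within $\rho$ of some agent, then a service occurs within time $\rho$. For $\psb$ this follows from \eqref{eq:sb}. For the other two, the distance from an agent to its nearest active target decreases at least at unit rate until the next service.

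An \emph{excursion} begins when a target arrives at a system at rest, and ends when the system is next at rest. Measure time from its beginning, and let $J$ be the number of targets it contains. At time $u$ each agent is within $u$ of its reference point, so the covering radius is at most $\gamma+u$. If $\D(u)\ne\emptyset$, a service occurs by time $2u+\gamma$. If $\D(u)=\emptyset$, then by time $2u$ either a target arrives or the excursion ends.

Set $u_j=(2^j-1)\gamma$. An excursion still running at $u_{j+1}$ thus has an arrival or a service in $(u_j,u_{j+1}]$. Its first $k$ targets account for at most $2k-1$ such events. Hence, by time $u_{2k}<4^k\gamma$, either the excursion has ended or its $(k+1)$-th target has arrived. Since $\lambda\gamma\le\theta$,
$$\Pr[J>k\mid J\ge k]\le4^k\theta,\qquad \Pr[J\ge k]\le(2^k\theta)^{k-1}.$$

We bound the expected integral of $n$ over the first $t$ time units of an excursion by separating three cases.
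\begin{enumerate}
\item If $J=1$, the target waits at most its distance to the nearest reference point. This contributes at most $\HH_m(p^*)$.
\item Since $2^K\theta\le\sqrt\theta$, the cases $2\le J\le K$ contribute at most
$$\sum_{k=2}^Kk4^k\gamma(2^k\theta)^{k-1}\le128\gamma\theta+\gamma\sum_{k\ge3}k4^k\theta^{(k-1)/2}\le Cm^{-2/3}.$$
\item The event $J>K$ has probability at most $(2\sqrt\theta)^K\le e^{-c_2\log^2m}$. On this event, the integral up to the $(K+1)$-th arrival is at most $K4^K\gamma\le K$. The remainder has conditional expectation at most $R_\pi(t)$.
\end{enumerate}
The term $Ke^{-c_2\log^2m}$ is $O(m^{-2/3})$. The expected number of excursions that begin by time $t$ is at most $\lambda t$, and the strong Markov property completes the proof.
\end{proof}

\subsection{Recovery}
Large excursions are thus very rare under all three policies. The policies differ in the cost of recovering from one.

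\begin{proposition}\label{prop:recg}
For all $t$, $R_\mathrm{g}(t)\le K^2\exp(C(1+\lambda)^2)$.
\end{proposition}
\begin{proof}
Let $X_1,X_2,\dots$ be the sizes of the batches opened after the initial one, with $X_i=0$ once rest has been reached. As in \eqref{eq:batch}, both $\E[X_1^2]$ and the expected integral of $n$ during the initial batch are at most $CMK^2$.

Suppose that $1\le X_i<M$. If nothing arrives for $7\sqrt M+1$ time units after the batch opens, the system comes to rest. This has probability $\xi=\exp(-\lambda(7\sqrt M+1))$. Define $V(0)=0$, and $V(x)=x^2+M^2/\xi$ for $x\ge1$. We claim that
$$\E[V(X_{i+1})-V(X_i)\mid\text{past}]\le-X_i^2/2 .$$
By \eqref{eq:batch}, the left side is at most $MX_i/2-X_i^2$ when $X_i\ge M$, and at most $M^2/2-X_i^2-M^2$ when $1\le X_i<M$. This proves the claim. Summing gives $\E[\sum_iX_i^2]\le CMK^2+2M^2/\xi$. By \eqref{eq:batch} again, batch $i$ has conditional expected cost at most $C(1+\lambda)X_i^2$, and the result follows.
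\end{proof}

\begin{proposition}\label{prop:recsb}
If $\lambda\le cm^{1/3}$, with $c$ small enough, then $R_\mathrm{sb}(t)\le Cm^{1/3}$ for all $t$.
\end{proposition}
\begin{proof}
Let $\nu=\lfloor\epsilon m^{1/3}\rfloor$ for a small constant $\epsilon$. We claim that any interval $[u,u+5]$ in which the system is never at rest contains at least $\nu$ services.

Suppose that it contains fewer. By \eqref{eq:sb}, fewer than $\nu$ agents pursue a target at any point of $[u,u+4]$. All the others are at their reference points throughout $[u+1,u+4]$. At a time in this last interval, let $z$ attain the covering radius $g$. If $g>\gamma$, each point of $\Q$ at distance less than $g-\gamma$ from $z$ is within $\gamma$ of a vacated reference point. Hence $\area(\Q)(g-\gamma)^2\le\nu\pi\gamma^2$, and in all cases $g\le C\gamma\sqrt\nu$.

Each time in $[u+1,u+4]$ with $\D\ne\emptyset$ is therefore followed by a service within $\min\{1,C\gamma\sqrt\nu\}$. These times have total measure at most $C\gamma\nu^{3/2}$, which is at most $1/2$ for small $\epsilon$. Now consider $\max_i\|p_i-p_i^*\|$. It is at most $1$, it increases at rate at most $1$, and it decreases at unit rate whenever $\D=\emptyset$ and the system is not at rest. At time $u+4$ it would be at most $1+1/2-5/2<0$. This contradiction proves the claim.

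Take $\lambda\le\nu/10$, and note that $K+1\le\nu/4$ for large $m$. If rest is not reached by time $5j$, at least $3j\nu/4$ targets must have arrived, whereas the mean number is at most $j\nu/2$. This has probability at most $e^{-cj\nu}$. On $[5j,5j+5]$ the backlog is at most $K+1$ plus the number of arrivals by time $5j+5$. The Cauchy--Schwarz inequality gives $R_\mathrm{sb}(t)\le C\nu\sum_{j\ge0}(j+1)e^{-cj\nu/2}\le C\nu$.
\end{proof}

\subsection{Efficiency}
\begin{theorem}[Efficiency]\label{thm:efficiency}
Let the reference points be fixed and satisfy \eqref{eq:spread}, and let the system start at rest. There are constants $c,C>0$, depending only on $\Q$, $\varphi$ and $\kappa$, such that for all sufficiently large $m$,
$$T_\pi(t)\le(1+Cm^{-1/6})\,\HH_m(p^*)$$
in each of the following cases:
\begin{enumerate}
\item[(a)] $\pi=\pg$, $\lambda\le c\log m$, and $t$ is arbitrary;
\item[(b)] $\pi=\pnc$, $\lambda\le m^{1/3}$, and $t\le\exp(c\log^2m)$;
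\item[(c)] $\pi=\psb$, $\lambda\le cm^{1/3}$, and $t$ is arbitrary.
\end{enumerate}
If $p^*$ minimizes $\HH_m$, the bound is at most $(1+Cm^{-1/6})\Topt$.
\end{theorem}
\begin{proof}
In each case $R_\pi(t)\le\exp(\frac12c_2\log^2m)$ when $c$ is small enough. For (a) and (c) this follows from Propositions \ref{prop:recg} and \ref{prop:recsb}. For (b) it follows from the trivial bound $R_\mathrm{nc}(t)\le t(K+1+\lambda t)$. Now apply Proposition \ref{prop:cycles} and \eqref{eq:lower}.
\end{proof}

Theorems \ref{thm:collapse} and \ref{thm:efficiency}(a), with Proposition \ref{prop:upper} and Remark \ref{rem:medians}, establish \eqref{eq:main}.

\subsection{A comparison of the policies}
Give all three policies the same optimal reference points, and let $C_*\log m\le\lambda\le cm^{1/3}$. The sensor-based policy is then asymptotically optimal, while both policies without communication are slower by a factor of at least $c\lambda\sqrt m$. These loads are very light: under $\psb$ the mean number of outstanding targets, $\lambda\overline T_\mathrm{sb}$, tends to zero as $m\to\infty$.

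The difference would be hard to see in a simulation of a large team. By Theorem \ref{thm:efficiency}(b), $\pnc$ looks optimal up to time $\exp(c\log^2m)$, which exceeds every power of $m$. This horizon is sharp up to the constant $c$: for $\lambda=C_*\log m$, Theorem \ref{thm:collapse} shows that efficiency is lost by time $\exp(C_*^2\log^2m)$.

\section{Conclusions}\label{sec:conclusions}
We have shown that $m$ agents that pursue their nearest targets without communicating lose the benefit of their number once the arrival rate reaches a constant multiple of $\log m$. They do not regain it in heavy load, where their system time exceeds the optimum by a factor of order at least $m^2$. Knowledge of the other agents' positions, which has no effect on performance as $\lambda\to0$, raises the efficient range of arrival rates from logarithmic to polynomial in $m$.

These results have several limits. They concern the pursuit rules of Section \ref{sec:policies}, with identical and noise-free agents as in \cite{AF}, and do not exclude efficient policies of other kinds without communication. The constants are not explicit, so Theorem \ref{thm:collapse} does not determine the heavy-load loss of a particular small team, such as the three agents simulated in \cite{AF}. The efficiency bounds assume fixed reference points. For the ungated policy they cover only a finite horizon; our method would extend them to the steady state given a bound like Proposition \ref{prop:recg}, but to our knowledge even stability at all rates is open for one greedy vehicle in the plane. Finally, we do not expect the exponent $1/3$ to be sharp, and it would be interesting to know whether the sensor-based policy is asymptotically optimal for all $\lambda=o(m^{3/2})$.

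\end{document}
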